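# Quantum Sampling of Perceptron Posteriors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many quantum queries to the training data are needed to draw a random perceptron from the Bayesian posterior. We give two results, both independent of the dimension. If $N$ training vectors have margin $\gamma$ and each lies at constant distance from the span of the others, then sampling a Gaussian conditioned on the version space takes $\tilde\Theta(\min\{N,\sqrt N/\gamma\})$ queries. For arbitrary training vectors under the probit likelihood, sampling the posterior takes $\tilde\Theta(\min\{N,\sqrt{N\log(1/Z)}\})$ queries, where $Z$ is the marginal likelihood. Both results come from simulating a billiard in version space and retrieving its walls in batches shortly before they are hit.

## I. Introduction

Quantum learning algorithms are usually judged by how quickly they find one model that fits the data. Bayesian methods ask for a model drawn at random from all those that fit, because such samples also reveal what the data leave undetermined.

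The version space perceptron of Wiebe, Kapoor and Svore [1] solves this harder problem, although it was designed for the easier one. It applies Grover's search to Gaussian hyperplanes, so its output is a Gaussian conditioned on separating the data. If a Gaussian hyperplane separates the data with probability $Z$, it makes $\tilde O(N/\sqrt Z)$ queries, later reduced to $\tilde O(\sqrt{N/Z})$ [2]. The estimate $Z\in\Theta(\gamma)$ used in [1–3] is incorrect [4]. For example, $1/\gamma^2$ orthonormal vectors have $Z=2^{-1/\gamma^2}$. We therefore ask what it really costs to produce this output distribution.

Existing methods do not settle the question. Finding a single separator takes $\tilde O(\sqrt N/\gamma^2)$ queries by [1], or $\tilde O(\sqrt N\gamma^{-5/3}+\gamma^{-8/3})$ by [5]. Quantum annealing samples a posterior in $\tilde O(\sqrt{\log(1/Z)})$ stages, but each stage runs a quantum walk that evaluates the full likelihood [6]. The bounds for quantum log-concave samplers grow polynomially with the dimension [7–9].

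We provide two answers. The first samples the version space with $\tilde O(\sqrt N/\gamma)$ queries when the training vectors are quantitatively linearly independent. The second makes no assumption on the vectors and samples the probit posterior with $\tilde O(\sqrt{N\log(1/Z)})$ queries. Both are optimal up to logarithmic factors. For noiseless data without the independence condition we do not obtain a tight bound.

Billiards in version space go back to Ruján [10] and the Bayes point machine [11]. Ours is the Gaussian billiard of Pakman and Paninski [12] with a randomized reflection. We count its collisions by Novikoff's argument [13], and we prove convergence by adapting the transport method of Lu [14], as developed for smooth potentials in [15, 16]. One quantum search per collision would then cost $\tilde O(\sqrt N/\gamma^2)$ queries. Our contribution is to show that the walls can be retrieved in large batches, even far from equilibrium. The schedule borrows from neighbor lists in molecular dynamics [17] and lazy updates in interior point methods [18].

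We begin with background on version space and quantum search, then treat noiseless and noisy labels in turn. The lemmas are proved in the appendix.

## II. Background

### A. Version Space and Its Posterior

Let $\phi_1,\dots,\phi_N\in\mathbb R^D$ be unit vectors with labels $y_i=\pm1$, and put $a_i=y_i\phi_i$. The data have *margin* $\gamma$ if some unit vector $u$ satisfies $\langle a_i,u\rangle\ge\gamma$ for all $i$. The version space is
$$\mathrm{VS}=\{w:\langle a_i,w\rangle>0\text{ for all }i\}.$$
The prior is $\mu=\mathcal N(0,I_D)$, the marginal likelihood is $Z=\mu(\mathrm{VS})$, and the posterior is $\nu=\mu(\,\cdot\mid\mathrm{VS})$.

We call the data *$\eta$-independent* if each $a_i$ is at distance at least $\eta$ from the span of the others. This holds, for instance, if the least eigenvalue of the Gram matrix is at least $\eta^2$.

We use two standard facts about relative entropy. The first requires $\rho$ to be supported on VS:
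$$\mathrm{KL}(\rho\|\mu)=\mathrm{KL}(\rho\|\nu)+\ln(1/Z),\qquad |\mathbb E_\rho w|\le\sqrt{2\,\mathrm{KL}(\rho\|\mu)}.\tag{1}$$
Throughout, $B=\sqrt{2\ln(8N)}\ge2$. For $g\sim\mu$, the variable $\max_i|\langle a_i,g\rangle|$ has mean at most $B$ and exceeds $B$ with probability at most $1/4$.

### B. Searching the Training Set

As in [1], a query is one use of the unitary $U$ that loads $(\phi_i,y_i)$ from the address $i$, or of its inverse. We count only queries and treat classical arithmetic as exact. The promised parameters, such as $\gamma$ and $\eta$, are given to the algorithm. The notation $\tilde O$ hides powers of logarithms of $N$, the accuracy and these parameters. It hides no dependence on $D$.

We need two subroutines. Each meets its guarantee except with probability $\epsilon'$.

- *Listing* [19] returns all examples that satisfy a given predicate. If there are $k$ of them, it uses $O(\sqrt{N(k+1)}\log(N/\epsilon'))$ queries, without knowing $k$.
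- *Minimum finding* [20] returns an example that minimizes a given function, using $O(\sqrt N\log(1/\epsilon'))$ queries.

If an algorithm ever spends $N$ queries, we let it read all the data and continue classically. It then makes at most $N$ subroutine calls and $2N$ queries. Taking $\epsilon'=\epsilon/(2N^2)$ changes the output law by at most $\epsilon/2$ in total variation and the expected cost by at most $1$. We therefore treat both subroutines as error free.

For lower bounds we use Ambainis's theorem [21]. Suppose that inputs with different answers are related so that each has $m$ partners. Let $l_{x,i}$ count the partners of $x$ that differ from it at address $i$. If $l_{x,i}l_{x',i}\le l$ whenever partners $x,x'$ differ at $i$, then a bounded-error algorithm needs $\Omega(m/\sqrt l)$ queries.

## III. Quantum billiard perceptron

Our sampler applies perceptron updates to the velocity of a moving weight vector. A *flight* starts from a vector $w_0$ and an offset $b\ge0$ such that $\langle a_i,w_0\rangle+b>0$ for all $i$. It lasts until time $t_*=2\pi/3$. We draw $v_0\sim\mu$ and an independent sequence of Rayleigh variables, each with density $re^{-r^2/2}$ on $r>0$. The weights move according to $\dot w=v$, $\dot v=-w$, and example $i$ has the *score*
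$$s_i(t)=\langle a_i,w_t\rangle+b\cos t.$$
Whenever $s_i=0$ and $\dot s_i<0$, we take the next Rayleigh variable $r$ and update
$$v\gets v+Ja_i,\qquad J=r-\dot s_i.\tag{2}$$
Ties are handled one at a time, lowest address first. Between updates $\ddot s_i=-s_i$, so the scores never become negative. We call $J$ the *impulse* and write $I$ for the sum of all impulses in the flight. The displacement caused by the updates is
$$d_t=w_t-w_0\cos t-v_0\sin t.$$

Algorithm 1 uses flights with $b>0$ to find a starting point and flights with $b=0$ to mix. Its parameters are
$$R=128B/\gamma,\qquad \delta=\epsilon^2/(16R^2),\qquad \Lambda=5R/\gamma.$$

> **Algorithm 1: Billiard perceptron**
>
> 1. Run a flight with $w_0=0$ and $b=6B$, and set $d\gets d_{t_*}$. Repeat until $|d|\le R$ and $\min_i\langle a_i,d\rangle\ge2B$.
> 2. Draw $w\sim\mathcal N(d,I_D)$. Repeat until $w\in\mathrm{VS}$.
> 3. Repeat $\lceil\log_{3/2}(4R^2/\epsilon^2)\rceil$ times:
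>    - Run a flight with $w_0=w+\delta d$ and $b=0$.
>    - Draw $T$ with density $\cos t$ on $[0,\pi/2]$ and set $w\gets w_T$.
> 4. Return $w$.

Finding $k$ examples one after another costs about $k\sqrt N$ queries, whereas listing them together costs about $\sqrt{Nk}$. We would therefore like to retrieve examples before they are needed. To decide which ones, we define the *clearance*
$$c_i(t)=\min_{0<t'\le t}\frac{s_i(t')}{\eta\sin t'}.$$
It can be computed from $a_i$ and the trajectory so far, and it vanishes once wall $i$ has been hit.

Algorithm 2 lists examples rarely at large clearance thresholds and often at small ones. It uses the *logarithmic time* $x=\ln\tan(t/2)$, for which $dx=dt/\sin t$. Define $t_0$ by $\cot t_0=(1+2B)/\delta$. In logarithmic time, $[t_0,t_*]$ has length $X\in O(\log(B/\delta))$. Put
$$n=\lceil\log_2\sqrt{\Lambda/\eta}\,\rceil,\qquad \theta=\frac1{(n+1)B},$$
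and let $t_0<t_1<\dots<t_{2^n}=t_*$ be equally spaced in logarithmic time.

> **Algorithm 2: Quantum simulation of a flight**
>
> 1. Fix $v_0$ and the Rayleigh sequence. Set $S\gets\emptyset$ and *advance* to $t_0$.
> 2. For $k=0,\dots,2^n-1$:
>    - Let the *level* $j\ge0$ be the least integer such that $2^{n-j}$ divides $k$.
>    - List all $i\notin S$ with $c_i(t_k)\le(n+1-j)\theta$ and add them to $S$.
>    - *Advance* to $t_{k+1}$.
>
> To *advance* to $t$, compute the flight up to time $t$ as if $S$ were the whole training set. Use minimum finding to find the example outside $S$ whose score on this trajectory first reaches zero. If that happens by time $t$, add the example to $S$ and repeat.

Together, the two algorithms give the following result.

**Theorem 1.** *Given $N$ unit training vectors that have margin $\gamma$ and are $\eta$-independent, a quantum computer can sample $\nu$ within total variation distance $\epsilon$ using an expected number of queries*
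$$N_{\rm quant}\in\tilde O\!\left(\min\left\{N,\ \frac{\sqrt N}{\gamma\sqrt\eta}\right\}\right).$$
*For $\gamma\le1/2$, $\eta\le1/\sqrt2$ and $\epsilon\le1/10$, every quantum algorithm for this task needs $\Omega(\min\{N,\sqrt N/\gamma\})$ queries in dimension $2N$, and every classical algorithm needs $\Omega(N)$.*

The proof uses four lemmas. The first two describe the billiard and do not require independence.

**Lemma 1.** *A flight has finitely many updates almost surely. Conditional on $w_0$ and $v_0$, with $\beta=\max_i(s_i(0)+|\langle a_i,v_0\rangle|)$, the expected number of updates is at most $\mathbb EI$, and*
$$\mathbb EI\le32(1+\beta)/\gamma^2,\qquad \mathbb E|d_{t_*}|^2\le64(1+\beta)^2/\gamma^2.$$

**Lemma 2.** *Let $b=0$ and let $w_0$ have a law $\rho$ on VS with $H=\mathrm{KL}(\rho\|\mu)<\infty$. Then $\mathbb EI\le5\sqrt H/\gamma$. If $T$ is independent with density $\cos t$ on $[0,\pi/2]$, then*
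$$\mathrm{KL}(\mathrm{law}(w_T)\|\nu)\le\tfrac23\,\mathrm{KL}(\rho\|\nu).$$

The third lemma is the source of the speedup. An example that approaches quickly has a comparable chance of being hit quickly, and a fast collision has a large impulse. The total impulse therefore limits the number of quick approaches.

**Lemma 3.** *Let the data be $\eta$-independent, and let $c\ge0$ and $\theta>0$ satisfy $c+\theta\le1/B$. Fix non-overlapping intervals in a flight, each of length $\ell$ in logarithmic time. Say that example $i$ crosses if, in one of these intervals, its clearance starts above $c+\theta$ and ends at most $c$. The expected number of examples that cross is at most*
$$1+\frac{5\ell\,\mathbb EI}{\eta\theta}.$$

**Lemma 4.** *Let the data be $\eta$-independent. If a flight, possibly with a random start, has $s_i(0)\ge\delta$ for all $i$ and $\mathbb EI\le\Lambda$, then Algorithm 2 computes it with an expected $\tilde O(\sqrt{N\Lambda/\eta})$ queries.*

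*Proof of Theorem 1.* Consider one attempt in step 1 of Algorithm 1. Since $\mathbb E\beta\le7B$, Lemma 1 gives $\mathbb EI\le256B/\gamma^2\le\Lambda$. With probability at least $3/4$, all $|\langle a_i,v_0\rangle|\le B$. On this event, $s_i(t_*)\ge0$ and $\cos t_*=-1/2$ imply $\langle a_i,d\rangle\ge2B$. For such $v_0$ we also have $\mathbb E|d|^2\le R^2/4$. By Markov's inequality the attempt succeeds with probability at least $9/16$.

Now condition on the accepted $d$. Each attempt in step 2 succeeds with probability at least $3/4$. Writing $w=d+g$, the accepted law has relative entropy
$$H_0\le\ln\tfrac43+\tfrac12|d|^2+\mathbb E[\langle d,g\rangle\mid d+g\in\mathrm{VS}]\le1+\tfrac12R^2+R\le R^2-1$$
with respect to $\mu$.

Let $H_k$ and $\Delta_k=H_k-\ln(1/Z)$ be the relative entropies with respect to $\mu$ and $\nu$ after $k$ rounds of step 3. Translation by $\delta d$ preserves membership in VS. While $H_k\le R^2$, it increases both entropies by
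$$\delta\langle d,\mathbb Ew\rangle+\tfrac12\delta^2|d|^2\le2\delta R^2=\epsilon^2/8,$$
where we used (1). Lemma 2 gives $\Delta_{k+1}\le\frac23(\Delta_k+\epsilon^2/8)$. By induction,
$$\Delta_k\le(2/3)^k\Delta_0+\epsilon^2/4,$$
and the entropy with respect to $\mu$ stays below $R^2$, including after each translation. At the end $\Delta_k\le\epsilon^2/2$, so Pinsker's inequality bounds the error by $\epsilon/2$.

By Lemma 2, each flight in step 3 has $\mathbb EI\le\Lambda$. All flights start with scores at least $\delta$, and each test in steps 1 and 2 is one minimum finding. Since $\Lambda\in O(B/\gamma^2)$, Lemma 4 proves the upper bound.

For the lower bound, set
$$k=\min\{\lfloor1/(2\gamma^2)\rfloor-1,\lfloor N/2\rfloor\},\qquad q=\lfloor N/(2k)\rfloor.$$
Form $k$ blocks of $2q$ addresses and mark one address in each. Let $\tau_j=1$ if the mark is in the first half of block $j$, and $\tau_j=-1$ otherwise. Take orthonormal vectors $e_0,\dots,e_N,f_1,\dots,f_k$. Put $a_i=\tau_jf_j$ at the mark of block $j$, and $a_i=(e_0+e_i)/\sqrt2$ at every unmarked address.

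These data are $1/\sqrt2$-independent. The direction $e_0+\sum_j\tau_jf_j$ gives margin $1/\sqrt{2(k+1)}\ge\gamma$. Every $w\in\mathrm{VS}$ reveals all the $\tau_j$, and hence their product.

Relate two inputs if they differ by moving one mark to the other half of its block. This flips the product, and each input has $kq$ partners. At an address where two partners differ, the counts $l_{x,i}$ are $q$ and $1$. Ambainis's theorem gives $\Omega(k\sqrt q)=\Omega(\sqrt{Nk})$ queries, and Markov's inequality extends this to expected cost. With $k=1$ the task is to decide which half of a list contains its only mark, which takes $\Omega(N)$ classical queries. ∎

## IV. Quantum probit perceptron

Independence requires $N\le D$. This restriction disappears when the model allows noise, and so does the need for separability. In the probit model, $y_i$ is the sign of $\langle\phi_i,w\rangle$ plus independent Gaussian noise of standard deviation $\sigma$. Its posterior is
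$$\nu_\sigma(dw)=\frac1{Z_\sigma}\prod_{i=1}^N\Phi\!\left(\frac{\langle a_i,w\rangle}{\sigma}\right)\mu(dw),$$
where $\Phi$ is the standard normal distribution function. The usual probit model has $\sigma=1$.

We give each example its own extra coordinate. This is both the latent variable representation of the probit model [22] and Freund and Schapire's device for inseparable data [23].

**Theorem 2.** *Given any $N$ labeled unit vectors, $0<\sigma\le1$ and a bound $L\ge\ln(1/Z_\sigma)$, a quantum computer can sample $\nu_\sigma$ within total variation distance $\epsilon$ using an expected number of queries*
$$N_{\rm quant}\in\tilde O\big(\min\{N,\ \sigma^{-3/2}\sqrt{NL}\}\big).$$
*If the data have margin $\gamma$, then $\tilde O(\sqrt{N/\sigma}/\gamma)$ queries also suffice. For $L\ge2\ln(2N+2)$ and $\epsilon\le1/10$, every quantum algorithm given only the bound $L$ needs $\Omega(\min\{N,\sqrt{NL}\}/\log N)$ queries.*

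*Proof.* Let
$$\tilde a_i=(a_i,\sigma e_i)/\sqrt{1+\sigma^2}\in\mathbb R^{D+N}.$$
These unit vectors are $\sigma/\sqrt2$-independent, and a query to them costs $O(1)$ queries to $U$. Integrating out the last $N$ coordinates shows that their version space posterior has marginal $\nu_\sigma$. If the original data have margin $\gamma$, the new data have margin at least $\gamma/\sqrt2$, so Theorem 1 gives the second upper bound.

In general, let $m$ be the mean of $\nu_\sigma$ and let $V=-\ln\Phi$, which is convex. By (1) and Jensen's inequality,
$$\ln\frac1{Z_\sigma}=\mathrm{KL}(\nu_\sigma\|\mu)+\sum_i\mathbb E_{\nu_\sigma}V\!\left(\frac{\langle a_i,w\rangle}\sigma\right)\ge\frac{|m|^2}2+\sum_iV\!\left(\frac{\langle a_i,m\rangle}\sigma\right).$$
We have $V(z)\ge V(1)>0$ for $z\le1$ and $V(z)\ge z^2/2$ for $z\le0$. Hence $(1-z)_+^2\le CV(z)$ for an absolute constant $C$.

Put $\xi_i=(1-\langle a_i,m\rangle/\sigma)_+$. The vector $(m,\xi)$ has squared norm $O(L)$ and inner product at least $\sigma/\sqrt2$ with every $\tilde a_i$. The new data therefore have margin $\Omega(\sigma/\sqrt L)$, and Theorem 1 gives the first upper bound.

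For the lower bound, use the marked blocks from Theorem 1 with $N'=\lfloor N/r\rfloor$ addresses, but put $e_0$ at every unmarked address. Repeat each example $r$ times and pad with copies of $e_0$. The posterior factorizes over the $k+1$ coordinates. A coordinate that carries $h$ examples contributes to $Z_\sigma$ a factor of at least
$$\int_0^\infty\Phi(z)^h\,d\Phi(z)\ge\frac1{2(h+1)}.$$
Thus $\ln(1/Z_\sigma)\le(k+1)\ln(2N+2)$. The same estimate shows that $\langle w,f_j\rangle$ has sign different from $\tau_j$ with probability at most $(r+1)2^{-r}$.

For a suitable $r\in O(\log N)$, one sample reveals every $\tau_j$ with probability at least $0.99$. Sampling therefore needs $\Omega(\sqrt{N'k})$ queries. Taking $k=\min\{\lfloor L/\ln(2N+2)\rfloor-1,\lfloor N'/2\rfloor\}$ completes the proof. ∎

## V. Conclusion

We have determined the quantum query complexity of perceptron posterior sampling, up to logarithmic factors, in two settings. For data with constant $\eta$, a random separating hyperplane costs no more in the worst case than an arbitrary one. For the probit model, the cost grows as $\sqrt{\log(1/Z)}$, compared with $1/\sqrt Z$ for searching among random hyperplanes.

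The noiseless case with linearly dependent vectors remains open. Lemmas 1 and 2 still apply there, and one minimum finding per update gives $\tilde O(\sqrt N/\gamma^2)$ queries. The proof of Lemma 3 does not apply, because many nearly parallel walls can be approached while only one is hit. We do not know whether this obstacle is inherent.

## Appendix A: Proofs

*Proof of Lemma 1.* The energy $|d_t|^2+|\dot d_t|^2$ starts at zero and is constant between updates. We have $\dot s_i=f_i+\langle a_i,\dot d\rangle$, where
$$f_i=-s_i(0)\sin t+\langle a_i,v_0\rangle\cos t,\qquad |f_i|\le\beta.$$
An update therefore increases the energy by
$$(r-f_i)^2-(\dot s_i-f_i)^2=r^2-\dot s_i^2-2f_iJ\le r^2+2\beta J.$$

Stop the flight after at most $k$ updates. For the stopped flight, let $M$ count the updates, let $I$ be the total impulse and let $Q=\sum r^2$. The energy never exceeds $Q+2\beta I$. Taking the inner product of $\sum Ja_i=\dot d_t+\int_0^td_{t'}\,dt'$ with $u$ gives
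$$\gamma I\le4\sqrt{Q+2\beta I}.$$
In particular, $I$ has a finite second moment.

Wald's identity gives $\mathbb EQ=2\mathbb EM$. Since $J\ge r$ and $\mathbb Er>1$, it also gives $\mathbb EI\ge\mathbb EM$. Hence $\mathbb E(Q+2\beta I)\le2(1+\beta)\mathbb EI$ and
$$\gamma^2(\mathbb EI)^2\le32(1+\beta)\mathbb EI.$$
Letting $k\to\infty$ proves all the claims. ∎

*Proof of Lemma 2.* We first show that a flight with $b=0$ preserves $\nu\otimes\mu$. Let $\Gamma_\pm$ consist of the pairs $(w,v)$ such that $w$ lies in the relative interior of a facet of VS with inner normal $a$, and $\pm\langle a,v\rangle>0$. Give $\Gamma_\pm$ the finite flux measure $m_\pm$, which is $|\langle a,v\rangle|$ times Gaussian surface measure in $w$ times $\mu(dv)$.

Free motion is a rotation that preserves $\mu\otimes\mu$ and takes $w$ to $-w$ in time $\pi$. Almost every point of $\mathrm{VS}\times\mathbb R^D$ thus lies on a unique free arc from $\Gamma_+$ to $\Gamma_-$. In the coordinates (entry point, elapsed time), $\mu\otimes\mu$ equals $m_+\otimes dt$, and the exit map sends $m_+$ to $m_-$.

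Under either flux measure, the normal speed is Rayleigh and independent of the remaining coordinates. The update (2) therefore sends $m_-$ to $m_+$, so the chain of states just after updates has invariant measure $m_+$. The flight is the suspension flow over this stationary chain, and hence preserves $m_+\otimes dt$.

By data processing and (1), the law of $(w_t,v_t)$ has relative entropy at most $H$ with respect to $\mu\otimes\mu$. Thus $|\mathbb Ew_t|,|\mathbb Ev_t|\le\sqrt{2H}$. The identity $\sum Ja_i=v_{t_*}-v_0+\int_0^{t_*}w_t\,dt$ gives
$$\gamma\,\mathbb EI\le(1+t_*)\sqrt{2H}\le5\sqrt H.$$

For the contraction we follow the calculation of [14, 16], adding the term caused by the walls. Put $\Delta=\mathrm{KL}(\rho\|\nu)$. We may assume that $d\rho/d\nu$ is bounded. The general case follows by conditioning on $\{d\rho/d\nu\le k\}$ and using lower semicontinuity of relative entropy as $k\to\infty$.

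*Smoothing.* Extend the flight to negative times by letting $w_{-t}$ be a flight from $(w_0,-v_0)$. On $[-2,2]$, every jump of $\dot w$ has the form $Ja_i$ with $J>0$ and $\langle a_i,w\rangle=0$. Fix $0<\kappa<1/4$ and draw the following independently:

- a free motion $g_t$ with $(g_0,\dot g_0)\sim\mu\otimes\mu$;
- a shift $\tau$ with a smooth density compactly supported in $(-\kappa,\kappa)$;
- a number $\lambda$, equal to $0$ with probability $\kappa$ and to $1-\kappa$ otherwise.

For $|t|<7/4$ set
$$z_t=\lambda w_{t+\tau}+\sqrt{1-\lambda^2}\,g_t.$$
The density of $(z_t,\dot z_t)$ with respect to $\mu\otimes\mu$ is $\kappa$ plus a time mollification of Ornstein–Uhlenbeck smoothings of uniformly bounded functions. It is therefore bounded below, and it and all its derivatives are bounded. Its relative entropy is at most $H$, by convexity and data processing.

Let $p$ be the Lebesgue density of $z_t$. Let $\bar v$ and $\Theta\succ0$ be the mean and covariance of $\dot z_t$ given $z_t=z$. Both are bounded with bounded derivatives in $(t,z)$. Put $\alpha=\partial_t\bar v+(\bar v\cdot\nabla)\bar v$. Testing the equations of motion against smooth functions gives
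$$\partial_tp+\operatorname{div}(p\bar v)=0,\qquad p\alpha=-\operatorname{div}(p\Theta)-pz+F,\tag{A1}$$
where $F\,dt\,dz$ is the expected measure of the jumps of $\dot z$. By (A1), $F$ is smooth and has Gaussian decay.

The values of $F$ lie in the cone generated by the $a_i$. Moreover $\int\langle z,F\rangle\,dz=0$. Indeed, at a jump $\langle w,a_i\rangle=0$, while $g$ is centered and independent of the jumps.

*Transport.* Let $W(t)=\frac12W_2^2(p_t,\nu)$, where $W_2$ is the quadratic Wasserstein distance, and let $K(t)=\mathrm{KL}(p_t\|\mu)$. Fix $t$. By the theorems of Brenier and McCann [24, Theorems 2.12 and 4.8], the optimal map $G$ from $p_t$ to $\nu$ is the gradient of a convex function. Its almost-everywhere derivative $A$ satisfies $p=\nu(G)\det A$, where we also write $\nu$ for the density. Taking logarithms and integrating gives
$$\int\langle z-G,z\rangle p=W+K-\ln(1/Z)-\int p\ln\det A.\tag{A2}$$

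Transporting $z$ along the flow of $\bar v$ while holding $G(z)$ fixed couples $p_{t\pm h}$ with $\nu$. Taylor's theorem then gives, uniformly in $t$,
$$\frac{W(t+h)+W(t-h)-2W(t)}{h^2}\le Q+O(h),\qquad Q=\int\big(|\bar v|^2+\langle z-G,\alpha\rangle\big)p.\tag{A3}$$

We bound $Q$ using (A1). Since $G$ takes values in the closure of VS, the wall term $\int\langle z-G,F\rangle$ is nonpositive. The distributional derivative of $G$ is $A\,dz$ plus a positive semidefinite singular measure, so integration by parts gives
$$-\int\langle z-G,\operatorname{div}(p\Theta)\rangle\le\int p\operatorname{tr}(\Theta-\Theta A).$$
There is no contribution from infinity, because $G\in L^2(p)$ and $|\operatorname{div}(p\Theta)|\le C(1+|z|)p$.

Using (A2) and $\operatorname{tr}(\Theta A)-\ln\det(\Theta A)\ge D$, we obtain
$$Q+W\le\int p\big(|\bar v|^2+\operatorname{tr}\Theta-D-\ln\det\Theta\big)-K+\ln(1/Z).$$
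The expression in parentheses is $2\,\mathrm{KL}(\mathcal N(\bar v,\Theta)\|\mu)$. Among laws with a given mean and covariance, the Gaussian minimizes relative entropy with respect to $\mu$. By the chain rule, the integral is therefore at most $2(H-K)$. Hence
$$Q+W\le2\Delta-3\big(K-\ln(1/Z)\big).\tag{A4}$$

*Averaging.* Multiply (A3) by $\cos t$ and integrate over $[-\pi/2,\pi/2]$. Move the second difference onto the function $\cos t$, extended by zero. Since $W$ is continuous, the left side tends to
$$W(-\pi/2)+W(\pi/2)-\int_{-\pi/2}^{\pi/2} W\cos t\,dt$$
as $h\to0$. Because $W\ge0$, (A4) yields
$$\frac12\int_{-\pi/2}^{\pi/2}\big(K(t)-\ln(1/Z)\big)\cos t\,dt\le\frac23\Delta.$$

As $\kappa\to0$, $z_t$ converges in law to $w_t$. Lower semicontinuity, Fatou's lemma and (1) let us replace $K(t)-\ln(1/Z)$ by $\mathrm{KL}(\mathrm{law}(w_t)\|\nu)$. Finally, $w_t$ and $w_{-t}$ have the same law, and relative entropy is convex. ∎

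*Proof of Lemma 3.* Fix $i$. By $\eta$-independence there is a unit vector $e$ orthogonal to all other examples with $\langle a_i,e\rangle\ge\eta$. On an enlarged probability space, write
$$\langle a_i,e\rangle\langle e,v_0\rangle=\eta\zeta+\zeta',$$
where $\zeta$ is standard normal and $\zeta'$ is an independent, possibly degenerate, Gaussian. Condition on $w_0$, $\zeta'$, the Rayleigh sequence and the component of $v_0$ orthogonal to $e$. Only $\zeta$ remains random. Let $\varphi$ denote its density.

Consider the flight with example $i$ deleted. Its updates do not depend on $\zeta$. Along it,
$$\frac{s_i(t)}{\eta\sin t}=\zeta-h(x),$$
where $x$ is logarithmic time and $h$ does not depend on $\zeta$. The function $h$ is continuous and piecewise analytic, and it tends to $-\infty$ as $t\to0$.

Let $m(x)=\max_{x'\le x}h(x')$. The true flight agrees with the deleted one until $m$ reaches $\zeta$. Therefore, throughout the true flight,
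$$c_i=(\zeta-m(x))_+.\tag{A5}$$

Let $J_i$ be the impulse of the first update on example $i$, or zero if there is none. For almost every $\zeta$ in the range of $m$, this update occurs when $m$ reaches $\zeta$, and $J_i\ge|\dot s_i|=\eta m'(x)$. Substituting $\zeta=m(x)$ gives
$$\mathbb E_\zeta J_i\ge\eta\int\varphi(m)\,(m')^2\,dx.\tag{A6}$$

By (A5), example $i$ crosses in $[x,x+\ell]$ exactly when
$$m(x)+\theta<\zeta-c\le m(x+\ell).$$
Suppose this holds and $|\zeta|\le B$. Every $y$ within $1/B$ of $\zeta$ satisfies $\varphi(\zeta)\le5\varphi(y)$. With $Y=\int_{m(x)}^{m(x+\ell)}\sqrt{\varphi(y)}\,dy$, it follows that
$$\varphi(\zeta)\le\frac5\theta\sqrt{\varphi(\zeta-c)}\int_{\zeta-c-\theta}^{\zeta-c}\sqrt{\varphi(y)}\,dy\le\frac{5Y}\theta\sqrt{\varphi(\zeta-c)}.$$
Integrating over these $\zeta$ and applying Cauchy–Schwarz bounds their probability by
$$\frac{5Y^2}\theta\le\frac{5\ell}\theta\int_x^{x+\ell}\varphi(m)\,(m')^2.$$

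Sum over the intervals, apply (A6) and remove the conditioning. Example $i$ crosses with probability at most
$$\Pr(|\zeta|>B)+\frac{5\ell\,\mathbb EJ_i}{\eta\theta}.$$
The lemma follows because $\Pr(|\zeta|>B)\le1/N$ and $\sum_iJ_i\le I$. ∎

*Proof of Lemma 4.* A trajectory computed from $S$ agrees with the true flight until a score outside $S$ first vanishes. Each advance therefore ends with the true trajectory, and every example it adds has clearance zero at the target time. It remains to count the examples found.

Except with probability $2Ne^{-2B^2}\le1/N$, all $|\langle a_i,v_0\rangle|\le2B$. On this event, free motion satisfies
$$s_i(t)/\sin t\ge\delta\cot t_0-2B=1\qquad(0<t\le t_0).$$
There is then no update by time $t_0$, and all clearances exceed $1/B$. The first advance and the listing at level zero thus find at most one example in expectation.

Now fix a level $j\ge1$. If $k$ has level $j$, then $k-2^{n-j}$ has a smaller level. An example newly listed at $t_k$ therefore had clearance above $(n+2-j)\theta$ at that earlier grid point. It crosses in an interval of length $X/2^j$, with $c=(n+1-j)\theta$. By Lemma 3, the total number $K_j$ listed at this level satisfies
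$$\mathbb EK_j\le1+\frac{5X\Lambda}{2^j\eta\theta}.$$

There are fewer than $2^j$ listings at level $j$. By Cauchy–Schwarz and Jensen's inequality, their expected cost is, up to logarithmic factors, at most
$$\sqrt{N2^j(2^j+\mathbb EK_j)}\le\sqrt{N\left(2\cdot4^n+\frac{5X\Lambda}{\eta\theta}\right)}\in\tilde O\big(\sqrt{N\Lambda/\eta}\big).$$
There are only $n+1$ levels.

Finally, an example added while advancing from $t_k$ to $t_{k+1}$ has clearance above $\theta$ at $t_k$ and zero at $t_{k+1}$. Lemma 3 with $c=0$ bounds the expected number of minimum findings by
$$2^n+3+\frac{5X\Lambda}{2^n\eta\theta}\in\tilde O\big(\sqrt{\Lambda/\eta}\big).$$
Each costs $\tilde O(\sqrt N)$ queries. ∎
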